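# Optimal Convergence Rates for FIR Identification with Binary Input and Output Observations and Bounded Noise

Claude

*Autonomous unpublished manuscript*

**Abstract.** This paper determines how fast an FIR system of known order can be identified when its input and output are measured by separate quantizers, each sending one bit per sample. The input and noise are i.i.d. and bounded. The noise density behaves like $d^{\alpha-1}$ at distance $d$ from the ends of its support, where $0<\alpha<2$, so that $T$ unquantized samples give an error of order $T^{-1/\alpha}$. Suppose that the quantizers can compute and store, that the input bits are forwarded to the output quantizer, and that the estimator may return $k\le T$ bits to the input quantizer in $r$ messages. For an input density bounded above and below on an interval, and under a smoothness condition on the noise density, the minimax error is shown to be of order $(\Lambda/T)^{1/\alpha}$, where

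$$\Lambda=\max\{1,\ \log^{(2r+1)}T,\ \log(T/(k+1))\}$$

and $\log^{(j)}$ is the $j$-fold iterated logarithm. For uniform noise this is $(\log T)/T$ without feedback, $(\log\log\log T)/T$ with one feedback message, and the unquantized rate $1/T$ with a freely used binary feedback link. The scheme attaining these rates uses neither distribution, apart from a design constant that must be large enough. Quantizers that only compare with adjustable thresholds are limited to $T^{-1/2}$ when $\alpha\ge1$.

## I. Introduction

When the input and the output of a plant are measured at different places, no sensor can form a prediction error by itself. If each sensor also has a link of only one bit per sample, one would like to know how much accuracy is lost, and which capabilities of the network limit the loss.

Identification from quantized outputs with a known input is well developed [2], [3]. For Gaussian noise, a single encoder that sees both signals can even attain the unquantized Cramér–Rao bound with one bit per sample [4]. Separate binary quantizers for the input and output of an FIR system were studied by Leong, Weyer and Nair [1]. They gave strongly consistent schemes for threshold quantizers with Gaussian signals. They also gave such schemes for general distributions when the quantizers can compute and the input bits are forwarded to the output quantizer. Convergence rates were left open. Regression from dithered one-bit regressors and responses is analysed in [5].

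These schemes rely on averaging, whose natural rate is $T^{-1/2}$. With bounded noise, such as the uniform noise simulated in [1], unquantized data allow much faster convergence. This is known in statistics [6], [7] and in system identification [8], [9]. The gain comes from the few samples whose noise lies very close to an end of its support. For a location parameter, adaptive one-bit measurements can exploit such samples [10]. In our setting neither sensor can recognize them, because each sees only one of the two terms whose difference is the noise.

An elementary solution is to send about $T/\log T$ samples at high precision and discard the rest. We show that this logarithmic loss cannot be avoided in the architecture of [1], and we determine how much feedback removes it.

Estimation from data split between two terminals has mainly been studied for regular models [11]–[14]. The closest result known to us is that of Liu [15], who showed that interaction removes a logarithmic factor in nonparametric density estimation, and that very few rounds suffice. Iterated logarithms also govern the round complexity of sparse set disjointness [16], [17], and trade-offs between the two directions of communication were studied in [18]. Our scheme borrows the idea of successive elimination from [15]–[17]. The lower bounds in [17], [18] are free to choose a hard input distribution. Here the distribution is imposed by the system, and we use a different argument.

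The contributions are as follows. The input and noise are i.i.d. and bounded throughout, and the exact assumptions are in Section II-A.

- For quantizers that can compute, we give a scheme with error of order $(\Lambda/T)^{1/\alpha}$. With enough binary feedback it has the rate of unquantized data.
- For $0<\alpha<2$, under conditions on the input and noise densities, we prove a matching lower bound for every number $k\le T$ of feedback bits and every number $r$ of feedback messages. It holds even if both distributions are known and the estimator sees the unquantized output.
- Under the same condition on the input, we show that threshold quantizers cannot improve on $T^{-1/2}$ if the noise density is bounded.

Section II introduces the model and treats threshold quantizers. Section III treats quantizers that can compute, with the scheme in Section III-B and the lower bound in Section III-C. The longer proofs are in the Appendix.

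## II. Quantizers Without Computational Capabilities

### A. Data Generating System and Model

We consider

$$y_t=b^T\phi_t+w_t,\qquad \phi_t=[u_{t-1},\dots,u_{t-N}]^T,\qquad t=1,\dots,T, \tag{1}$$

where $b\in\mathbb R^N$ is unknown. The identification schemes need three assumptions.

*Assumption 1:* The inputs $u_t$, $t\ge1-N$, are i.i.d., bounded and not almost surely constant.

*Assumption 2:* The noise is i.i.d., independent of the input, and takes values in a bounded interval $[w_-,w_+]$. For some $\alpha,c,C>0$,

$$cx^\alpha\le\mathbb P(w_t-w_-\le x)\le Cx^\alpha,\qquad 0\le x\le1 .$$

*Assumption 3:* $N$ is fixed and known.

The lower bounds use two more.

*Assumption 4:* The input has a density $p$ that is bounded above and away from zero on an interval, and vanishes outside it.

*Assumption 5:* We have $0<\alpha<2$, and the noise has a density $f$ that is continuously differentiable on $(w_-,w_+)$. On this interval,

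$$c\,d^{\alpha-1}\le f\le C\,d^{\alpha-1},\qquad |f'|\le C\,d^{\alpha-2},$$

where $d$ is the distance to the nearer endpoint.

Uniform and truncated Gaussian noise have $\alpha=1$. Arcsine noise has $\alpha=1/2$, and semicircular noise has $\alpha=3/2$. For such noise the optimal rate with unquantized data is $T^{-1/\alpha}$ [6], [7].

Below, $c$ and $C$ are positive constants that may change from line to line. They may depend on $N$, the distributions and the parameter set, but not on $T$, $k$ or $r$. The symbol $\log$ denotes the base 2 logarithm.

### B. Optimal Rate for Threshold Quantizers

In a *threshold scheme* the estimator receives $\mathbf 1(u_t>c_{u,t})$ and $\mathbf 1(y_t>c_{y,t})$ at time $t$. It chooses both thresholds from the earlier bits, possibly at random.

Classical dithering (see e.g. [5]) gives the rate $T^{-1/2}$. If $\tau$ is uniform on $[-M,M]$ and $|v|\le M$, then

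$$\mathbb E[M\,\mathrm{sgn}(v-\tau)]=v,\qquad \mathbb E[2M\tau\,\mathrm{sgn}(v-\tau)]=v^2-M^2 .$$

With independent thresholds of this kind, every moment appearing in $b_n=\mathrm{Cov}(y_t,u_{t-n})/\mathrm{Var}(u_t)$ is estimated by an average of bounded, finitely dependent variables.

One might hope to do better by steering the thresholds towards the edge of the support of the data. This is not possible.

**Theorem II.1.** *Let Assumptions 1–4 hold, and let the noise have a bounded density. Let $b$ have no zero entry and let $e$ be a unit vector. There is a $c>0$ such that, for all large $T$ and $\delta=cT^{-1/2}$, every threshold scheme satisfies*

$$\max_{b'\in\{b,\,b+\delta e\}}\mathbb P_{b'}\big(\|\hat b-b'\|\ge\delta/2\big)\ge\tfrac14 . \tag{2}$$

**Proof.** See Appendix B. ∎

## III. Quantizers With Computational Capabilities

### A. Communication Model

Each quantizer may now store its own samples and compute with them. In each of $T$ time slots it sends at most one bit to the estimator. As in [1], the bits of the input quantizer are forwarded to the output quantizer.

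Let $0\le k\le T$ and $r\ge0$ be integers. In a *$(T,k,r)$-scheme*, the estimator also sends at most $k$ bits to the input quantizer, grouped into at most $r$ messages. Whose turn it is on this link must be determined by the bits already exchanged on it, so timing carries no extra information. Shared randomness is allowed. Algorithms 3 and 4 of [1] have $k=r=0$.

Let $\log^{(j)}$ be the $j$-fold iterate of $x\mapsto\max\{1,\log x\}$, and put

$$\Lambda=\Lambda(T,k,r)=\max\Big\{1,\ \log^{(2r+1)}T,\ \log\frac{T}{k+1}\Big\}. \tag{3}$$

Then $1\le\Lambda\le\log T$ for $T\ge2$.

### B. Identification Scheme

We describe the ideas first, and then state the scheme as Algorithm 1.

The scheme has one design constant $M\ge8$. To send a number *at level* $\ell\ge1$ means to clip it to $[-M,M]$ and round it to within $2^{-M\ell}$. This takes at most $2M\ell$ bits. Level $\log T$ gives precision $T^{-M}$.

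Suppose that the output quantizer knows $\phi_t$ at level $\log T$ for all $t$ in a set $\mathcal C$. Call the rounded regressors $\hat\phi_t$, and let $\bar u$ be an estimate of $\mathbb E u_t$. The quantizer can then solve the linear program

$$\mathrm{LP}(\mathcal C)\in\arg\max_{\|\beta\|_\infty\le M}\ \min_{t\in\mathcal C}\ \big\{y_t-\beta^T(\hat\phi_t-\bar u\mathbf 1)\big\}, \tag{4}$$

which is a form of Smith's estimator [7]. Its accuracy depends on only a few samples.

By Assumption 1 there is a $c_0>0$ such that, for each $\sigma\in\{\pm1\}^N$, the set

$$G_\sigma=\{v\in\mathbb R^N:\ \sigma_n(v_n-\mathbb Eu_t)\ge2c_0,\ n=1,\dots,N\}$$

contains $\phi_t$ with positive probability. Call $\mathcal C$ *$x$-informative* if, for every $\sigma$, it contains a time $t$ with $\phi_t\in G_\sigma$ and $w_t-w_-\le x$.

**Lemma III.1.** *Suppose that $M$ bounds the inputs and $\|b\|_\infty$, that $|\bar u-\mathbb Eu_t|\le c_0$, and that $\mathcal C$ is $x$-informative. Then*

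$$\|\mathrm{LP}(\mathcal C)-b\|_1\le(x+2NMT^{-M})/c_0 .$$

**Proof.** Up to an error of $NMT^{-M}$, the expression in braces in (4) equals

$$w_t+\bar u\,b^T\mathbf 1-(\beta-b)^T(\phi_t-\bar u\mathbf 1).$$

For $\beta=b$ its minimum over $\mathcal C$ is at least $w_-+\bar u\,b^T\mathbf 1$. For any other $\beta$, let $\sigma$ be the sign pattern of $\beta-b$. The corresponding time shows that the minimum is at most $w_-+x+\bar u\,b^T\mathbf 1-c_0\|\beta-b\|_1$. Comparing the two values proves the claim. ∎

It remains to find the samples with the smallest noise cheaply. A short pilot segment gives a rough estimate $\tilde b$. The input quantizer describes $m$ samples coarsely, and the output quantizer keeps those whose approximate residuals $y_t-\tilde b^T\phi_t$ are smallest. After a description at level $\ell$, only a fraction $4^{-\ell}$ needs to be kept. The survivors can therefore be described in the opposite direction at level $2^\ell$. Each message thus raises the level exponentially.

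Specifically, let

$$m=\Big\lfloor\frac{T}{M^2\Lambda}\Big\rfloor,\qquad \ell_1=\min\{4\Lambda,\log T\},\qquad \ell_{j+1}=\min\{2^{\ell_j},\log T\},$$

$$n_j=\big\lceil\max\{m4^{-\ell_j},T^{2/3}\}\big\rceil,$$

and let $J$ be the smallest odd $j$ with $\ell_j=\log T$.

> **Algorithm 1.** All messages pass through the estimator.
>
> 1. Store the data for $t\in\mathcal C_0=\{1,\dots,m\}$. Let $\mathcal P=\{1,\dots,\lfloor\sqrt T\rfloor\}$.
> 2. In message 1, the input quantizer sends the inputs occurring in $\phi_t$, $t\in\mathcal C_0$, at level $\ell_1$. It also sends those occurring in $\phi_t$, $t\in\mathcal P$, at level $\log T$.
> 3. The output quantizer sets $\bar u$ to the mean of the received pilot inputs. It sets $\tilde b=\mathrm{LP}(\mathcal P)$, rounded at level $\log T$. If $J>1$, it includes $\tilde b$ in message 2.
> 4. For $j=1,\dots,J-1$, the recipient of message $j$ does the following.
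>    - It approximates $y_t-\tilde b^T\phi_t$ for $t\in\mathcal C_{j-1}$, using its own data and message $j$.
>    - It lets $\mathcal C_j$ consist of the $n_j$ times with the smallest values.
>    - In message $j+1$, it sends $\mathcal C_j$ and its own data ($\phi_t$ or $y_t$) for $t\in\mathcal C_j$ at level $\ell_{j+1}$.
> 5. The output quantizer sends $\mathrm{LP}(\mathcal C_{J-1})$ to the estimator at level $\log T$. This is $\hat b$.

**Theorem III.2.** *Let Assumptions 1–3 hold and let $\mathcal B\subset\mathbb R^N$ be bounded. For every sufficiently large $M$ there are $c,C,T_0>0$ with the following property. For all $T\ge T_0$, $0\le k\le T$ and $r\ge0$, Algorithm 1 is a $(T,k,r)$-scheme, and for all $b\in\mathcal B$ and $z>0$,*

$$\mathbb P_b\big(\|\hat b-b\|>z(\Lambda/T)^{1/\alpha}\big)\le C\exp\big(-c\min\{z^\alpha,T^{1/10}\}\big). \tag{5}$$

**Proof.** See Appendix C. ∎

*Remark III.1:* If the algorithm is restarted on epochs of doubling length, (5) and the Borel–Cantelli lemma give strong consistency.

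### C. Lower Bound

Changing $b$ by $\delta$ moves a fraction of about $\delta^\alpha$ of the residuals across an end of the noise support. The lower bound expresses the fact that a scheme can examine only a fraction $O(1/\Lambda)$ of these samples closely enough to notice the change.

There are two difficulties. A scheme may encode many samples jointly, for instance by hashing. We deal with this by splitting the Fisher information into contributions from single blocks of data.

The relevant samples are also rare, so a bound on the average number of bits per sample says nothing directly about them. Indeed, Algorithm 1 spends about $\log T$ bits on each. We show that, with little feedback or few messages, the input quantizer seldom learns that a sample is one of these, and so treats it like any other.

**Theorem III.3.** *Let Assumptions 1–5 hold. Let $b$ have no zero entry and let $e$ be a unit vector. There are $c,T_0>0$ such that, for all $T\ge T_0$, $0\le k\le T$ and $r\ge0$, every $(T,k,r)$-scheme satisfies (2) with*

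$$\delta=c\,(\Lambda/T)^{1/\alpha}.$$

*This remains true if both distributions are known and the estimator is given the unquantized outputs.*

**Proof.** See Appendices D–F. ∎

### D. Optimal Rates

**Theorem III.4.** *Let Assumptions 1–5 hold and let $\mathcal B$ be bounded with nonempty interior. For all large $T$, uniformly in $0\le k\le T$ and $r\ge0$,*

$$c\Big(\frac\Lambda T\Big)^{1/\alpha}\le\ \inf_{(T,k,r)\text{-schemes}}\ \sup_{b\in\mathcal B}\ \big(\mathbb E_b\|\hat b-b\|^2\big)^{1/2}\le C\Big(\frac\Lambda T\Big)^{1/\alpha}.$$

**Proof.** For the upper bound, integrate (5) and use the boundedness of $\hat b$. For the lower bound, apply Theorem III.3 at an interior point of $\mathcal B$ with no zero entry. ∎

Thus $T$ pairs of binary observations are worth about $T/\Lambda$ unquantized samples. Let $\log^*T$ be the least $j$ with $\log^{(j)}T=1$. The unquantized rate is attained if and only if $k/T$ stays bounded away from zero and $r\ge\frac12\log^*T-O(1)$.

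*Remark III.2:* If $k\le T^{1-\epsilon}$ for a fixed $\epsilon>0$, then $\Lambda$ is of order $\log T$. The optimal order is then reached by sending about $T/\log T$ samples of each signal directly to the estimator, which solves (4). Forwarding and occasional feedback of parameter estimates do not improve on this.

## IV. Conclusion

We have found the optimal convergence rate for FIR identification from binary input and output observations under Assumptions 1–5. Table I summarizes the results for uniform noise. It applies in particular near the third order example with uniform input and noise in [1].

**Table I. Order of the minimax error for uniform noise, under Assumptions 1–4**

| Quantizers | Feedback to the input quantizer | Error |
|---|---|---|
| Threshold only | Thresholds adapted freely | $T^{-1/2}$ |
| Computing | None, or at most $T^{1-\epsilon}$ bits | $(\log T)/T$ |
| Computing | One message of up to $T$ bits | $(\log\log\log T)/T$ |
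| Computing | $k\le T$ bits, any number of messages | $\log(2+T/(k+1))/T$ |
| Computing | $T$ bits in $\log^*T$ messages | $1/T$ |
| No quantization | Not applicable | $1/T$ |

We have not determined the leading constants, their dependence on $N$, or the rate in the borderline case $\alpha=2$. Unbounded inputs are also not covered. There a quantizer may gain by spending its bits on the largest samples.

## Appendix

### A. Reduction to Independent Blocks

Both lower bounds use the following reduction. Reveal to all parties the shared randomness and every input $u_t$ with $t\not\equiv0\pmod N$. Their law does not depend on $b$, and we condition on them.

For $i=1,\dots,n$, where $n=\lfloor T/N\rfloor+1$, put

$$X_i=u_{(i-1)N},\qquad Y_i=(y_{(i-1)N+1},\dots,y_{iN}),$$

extending (1) beyond $T$ where necessary. The pairs $(X_i,Y_i)$ are independent, and

$$Y_{i,l}=b_lX_i+q_{i,l}^Tb+w_{(i-1)N+l},\qquad l=1,\dots,N, \tag{6}$$

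where the vectors $q_{i,l}$ are known and uniformly bounded.

By Le Cam's two-point argument, (2) follows if the laws of the estimator's data under $b$ and $b+\delta e$ are at total variation distance at most $1/2$. We prove this for every value of the revealed variables.

### B. Proof of Theorem II.1

The comparisons can be ordered block by block. Given the earlier blocks, the comparisons in block $i$ select one of at most $2^{N+1}$ events

$$\{X_i\in S_0,\ Y_{i,1}\in S_1,\dots,Y_{i,N}\in S_N\},$$

where each $S_l$ is a half-line or $\mathbb R$. Under the parameter $b+\theta e$, such an event has probability

$$Q(\theta)=\int_{S_0}p(x)\prod_{l=1}^NH_l(x,\theta)\,dx .$$

Each nonconstant $H_l$ is the noise distribution function, or its complement, evaluated at a point $\omega_l(x,\theta)$. For small $\theta$, this point is affine in $x$ with slope bounded away from zero, and $|\partial_\theta\omega_l|\le C$. Hence $Q$ is Lipschitz, and almost everywhere

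$$|Q'|\le C\sum_l\int\psi_l\,f(\omega_l)\,dx,\qquad \psi_l=p\,\mathbf 1_{S_0}\prod_{j\ne l}H_j\le C .$$

Fix $v>0$. The part of the integral where $H_l\le v$ is at most $Cv$, by the substitution $x\mapsto\omega_l$. The remaining part is at most $\|f\|_\infty Q/v$. Optimizing over $v$ gives $|Q'|\le C\sqrt Q$, so $\sqrt Q$ is Lipschitz with a uniform constant.

The Hellinger affinity between the conditional laws of one block's bits at $\theta=0$ and $\theta=\delta$ is therefore at least $1-C\delta^2$, whatever the past. The affinity of the whole record is at least $(1-C\delta^2)^n$. For $\delta=cT^{-1/2}$ with $c$ small, the total variation distance is at most $1/2$. ∎

### C. Proof of Theorem III.2

Take $M>2/\alpha$ large enough to bound $|u_t|$, $|y_t|$ and $\|b\|_\infty$ for $b\in\mathcal B$. Further conditions on $M$ appear below, and $T$ is large given $M$.

*Communication.* We have $\ell_1\ge\log^{(2r+1)}T$. By induction $\ell_{2r+1}=\log T$, so $J\le2r+1$ and there are at most $r$ feedback messages.

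Message 1 has at most $8T/M+o(T)$ bits. Suppose that $J>1$. Then $4\Lambda<\log T$, which gives $k+1>T^{3/4}$. Listing $\mathcal C_j$ takes $\lceil\log\binom m{n_j}\rceil\le n_j(2\ell_j+3)$ bits. Apart from $\tilde b$, message $j+1$ therefore has at most

$$7NMn_j\ell_{j+1}\le7NM\big(m2^{-\ell_j}+2T^{2/3}\log T\big)$$

bits.

The levels below $\log T$ increase by at least one at each step. Hence $J\le\log T+2$ and $\sum_{j<J}2^{-\ell_j}\le3\cdot2^{-\ell_1}$. Since $T2^{-\ell_1}\le k+1$, messages $2,\dots,J$ together have at most

$$\frac{21N}{M}(k+1)+o(T^{3/4})\le\frac k8$$

bits for large $M$. All messages can be padded to fixed lengths. Collecting the data and relaying every message at one bit per slot takes fewer than $T$ slots.

*The pilot estimate.* The pairs $(\phi_t,w_t)$ for $t=N,2N,\dots$ are independent. So for $m'\ge N$ and $x\le1$,

$$\mathbb P\big(\{1,\dots,m'\}\text{ is not }x\text{-informative}\big)\le2^Ne^{-cm'x^\alpha}. \tag{7}$$

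Put $x_0=T^{-2/(5\alpha)}$. By (7), Hoeffding's inequality and Lemma III.1, outside an event of probability $Ce^{-cT^{1/10}}$ we have

$$|\bar u-\mathbb Eu_t|\le c_0,\qquad \|\tilde b-b\|_1\le2x_0/c_0 .$$

In that case every approximate residual computed from message $j$ differs from $w_t$ by at most $C_1(x_0+2^{-M\ell_j})$. The constant $C_1$ does not depend on $M$.

*Elimination.* Suppose that a time with $w_t-w_-\le x_0$ is discarded at step $j$. Then at least $n_j$ times $t'\le m$ satisfy

$$w_{t'}-w_-\le x_0+2C_1(x_0+2^{-M\ell_j}).$$

The number of such times is binomial. Its mean is at most $C_2m(T^{-2/5}+2^{-\alpha M\ell_j})$, with $C_2$ independent of $M$, and this is at most $n_j/2$ for large $M$ and $T$. By Chernoff's bound, the number reaches $n_j$ with probability at most $e^{-T^{2/3}/6}$.

Consequently, outside an event of probability $Ce^{-cT^{1/10}}$, the set $\mathcal C_{J-1}$ contains every $t\le m$ with $w_t-w_-\le x_0$.

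*The final estimate.* For $z\ge1$, apply (7) with $m'=m$ and

$$x=\min\{x_0,\ \tfrac12c_0z(\Lambda/T)^{1/\alpha}\}.$$

The rounding errors are $o(T^{-1/\alpha})$, so Lemma III.1 gives (5). The case $z<1$ follows by enlarging $C$. ∎

### D. Splitting the Fisher Information over Blocks

Merge the estimator and the output quantizer into an *output party*, which knows all outputs. The input quantizer is the *input party*. Their transcript $\Pi$ has at most $T$ bits from the input party and at most $k$ from the output party. It consists of at most $2r+1$ alternating messages, the first of which (possibly empty) comes from the input party.

We describe a randomized *protocol* by a finite binary tree. For data $(x,y)$, node $\pi$ is reached with probability $A_\pi(x)B_\pi(y)$. Both factors equal one at the root. At a node of the input party, $A_{\pi0}+A_{\pi1}=A_\pi$ and $B$ is unchanged. At a node of the output party the roles are reversed.

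Given two laws $P_0,P_1$ for $(x,y)$, let $P_\lambda=(1-\lambda)P_0+\lambda P_1$. For a protocol run on one such pair, define

$$\mathcal J_\lambda=\sup_\Phi\frac{(\mathbb E_{P_1}\Phi-\mathbb E_{P_0}\Phi)^2}{\mathbb E_{P_\lambda}\Phi^2},\qquad \Phi=F(x,\Pi)+G(y,\Pi), \tag{8}$$

where $F$ and $G$ range over bounded functions.

Now let the pairs $(X_i,Y_i)$ be independent with laws $P_{i,\lambda}$, $0<\lambda<1$. We use the conditioning

$$W_i=(X_{<i},Y_{>i}),$$

which is standard in direct sum arguments for information cost [19]. Given $W_i$, the input party can sample $X_{>i}$ privately and the output party can sample $Y_{<i}$ privately. This defines a protocol for the single pair $(X_i,Y_i)$, with the same tree. Let $\mathcal J_{i,\lambda}(W_i)$ be any measurable upper bound on (8) for this protocol.

**Lemma A.1.** *The Fisher information about $\lambda$ in $(\Pi,Y)$ is at most $\sum_i\mathbb E\,\mathcal J_{i,\lambda}(W_i)$. Moreover, in nats,*

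$$\sum_iI(X_i;\Pi\mid Y_i,W_i)\le T\ln2,\qquad \sum_iI(Y_i;\Pi\mid X_i,W_i)\le k\ln2 . \tag{9}$$

**Proof.** The score of block $i$ is $S_i=d(P_{i,1}-P_{i,0})/dP_{i,\lambda}$, which is bounded and has mean zero. Write $S_i=V_i+R_i$, where $V_i$ is the orthogonal projection of $S_i$ onto the closure in $L^2$ of the functions

$$F(X_i,\Pi,W_i)+G(Y_i,\Pi,W_i).$$

By (8) and the Cauchy–Schwarz inequality, $\mathbb EV_i^2\le\mathbb E\,\mathcal J_{i,\lambda}(W_i)$.

The residual $R_i$ is a function of $(\Pi,X_{\le i},Y_{\ge i})$, and it has mean zero given $(\Pi,X_{\le i},Y_{>i})$. Under this conditioning, $X_{>i}$ and $Y_{\le i}$ are independent, because the blocks are independent and the transcript probability factorizes. This and the symmetric argument give

$$\mathbb E[R_i\mid\Pi,X,Y_{>i}]=0,\qquad \mathbb E[R_i\mid\Pi,X_{<i},Y]=0 . \tag{10}$$

For $j>i$, both $S_j$ and $R_j$ are functions of $(\Pi,X,Y_{>i})$. For $j<i$, they are functions of $(\Pi,X_{<i},Y)$. So $R_i$ is orthogonal to $S_j$ and $R_j$ whenever $j\ne i$. The $S_i$ are mutually orthogonal, and hence so are the $V_i$.

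By (10), the score of $(\Pi,Y)$ is

$$\mathbb E\Big[\sum_iS_i\,\Big|\,\Pi,Y\Big]=\mathbb E\Big[\sum_iV_i\,\Big|\,\Pi,Y\Big].$$

Its second moment is at most $\sum_i\mathbb EV_i^2$, which proves the first claim.

Independence of the blocks gives $I(X_i;\Pi\mid Y_i,W_i)\le I(X_i;\Pi\mid X_{<i},Y)$. These terms sum to $I(X;\Pi\mid Y)\le T\ln2$. The other half of (9) is symmetric. ∎

### E. Analysis of a Single Block

After affine changes of variables, the input and the noise are supported on $[0,1]$. Under $P_0$, with density $p_0$, let

$$y=ax+z,\qquad c\le|a_l|\le C,$$

where $x$ has density $p$ and the coordinates of $z$ are independent noise variables. Under $P_1$, with density $p_1$, an affine function $h(x)$ is added to $y_1$. We assume $|h|\le\delta_0$ on $[0,1]$, where $\delta_0$ is small, and put $\eta=\sqrt{\delta_0}$. We write $z=y-ax$ under every law, and let $\gamma=\min\{\alpha,1\}$.

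Fix a protocol. The same symbol denotes a law of $(x,y)$ and the resulting law of $(x,y,\Pi)$. Under $P_0$, define

$$I_A=I(x;\Pi\mid y),\qquad I_B=I(y;\Pi\mid x),\qquad \mathcal I=1+I_A+I_B .$$

No constant below depends on the protocol.

An *edge law* $\nu$ is obtained from $P_0$ by replacing $z_1$ with an affine function of $x$ that stays within $\eta$ of one endpoint of $[0,1]$. Its values may lie outside $[0,1]$. We treat the endpoint $0$. The definitions and proofs for the endpoint $1$ follow by reflection.

Let $\mathcal Y$ be a fixed cube with integer vertices that contains $y$ under all these laws. For an integer $K$, put $s=K^{-N-3}$. Call $K$ *admissible* if $K\ge K_0$ and $\eta\le s^3$, where $K_0$ is a large constant. Partition $[0,1]$ and $\mathcal Y$ into cells of side $s$, and define

$$U(x)=\{x'\text{ in the cell of }x:\ \mathrm{sgn}(a_1)(x-x')\ge s^2\},$$

$$V(y)=\{y'\text{ in the cell of }y:\ y_1'-y_1\ge s^2\},$$

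$$\Omega_K=\{1/K\le z_l\le1-1/K\text{ for }l=2,\dots,N\}.$$

Assumptions 4 and 5 give two facts for admissible $K$.

**(F1)** We have $\nu(\Omega_K^c)\le CK^{-\alpha}$. The restriction of $\nu$ to $\Omega_K$ has $x$- and $y$-marginals with densities at most $CK^N$. Indeed, $y_1$ is affine in $x$ with slope bounded away from zero, and $f\le CK$ on $[1/K,1-1/K]$.

**(F2)** Suppose that $(x,y)\in\Omega_K$, $|z_1|\le\eta$, $x'\in U(x)$ and $y'\in V(y)$. Then $p_0\ge cs^{3N}$ at $(x,y')$, $(x',y)$ and $(x',y')$. Indeed, at these points $z_1$ has increased by between $cs^2$ and $Cs$, and the other coordinates have changed by at most $Cs$. All coordinates therefore lie in $[s^3,1-s^3]$.

Let $\bar A_\pi$ and $\bar B_\pi$ be the averages of $A_\pi$ over $[0,1]$ and of $B_\pi$ over $\mathcal Y$. Put

$$A_\pi^+(x)=s^{-1}\int_{U(x)}A_\pi,\qquad B_\pi^+(y)=s^{-N}\int_{V(y)}B_\pi .$$

We call $(x,y,\pi)$

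- *$K$-flat* if $A_\pi(x)\le K\bar A_\pi$ and $B_\pi(y)\le K\bar B_\pi$;
- *$K$-regular* if $(x,y)\in\Omega_K$, $A_\pi^+(x)\ge s^2A_\pi(x)$ and $B_\pi^+(y)\ge s^2B_\pi(y)$.

The first lemma transfers estimates from $P_0$ to the singular law $\nu$.

**Lemma A.2.** *Let $D=(N+3)(4N+5)+N+1$. For admissible $K$, every node $\pi$ and every bounded $\Phi=F(x)+G(y)$,*

$$\int_{K\text{-regular}}\Phi^2A_\pi B_\pi\,d\nu\le K^D\int\Phi^2A_\pi B_\pi\,dP_0 .$$

**Proof.** Let $\Psi=\Phi^2A_\pi B_\pi$, and take a regular point with $\Psi>0$. We have

$$\Phi(x,y)=\Phi(x,y')+\Phi(x',y)-\Phi(x',y').$$

Square this identity. Average over $x'\in U(x)$ with weight $A_\pi$ and over $y'\in V(y)$ with weight $B_\pi$. Regularity gives

$$\Psi(x,y)\le3s^{-N-5}\Big[\int_V\Psi(x,y')\,dy'+\int_U\Psi(x',y)\,dx'+\int_U\!\int_V\Psi(x',y')\,dy'dx'\Big].$$

By (F2), only points with $p_0\ge cs^{3N}$ occur on the right. Integrating against $\nu$ and using (F1) gives the bound $CK^Ns^{-4N-5}\int\Psi\,dP_0$. ∎

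**Lemma A.3.** *For admissible $K$, the final transcript satisfies*

$$P_0(\text{not }K\text{-flat})\le C\mathcal I/\ln K, \tag{11}$$

$$\nu(K\text{-flat but not }K\text{-regular})\le CK^{-\gamma}, \tag{12}$$

$$P_0\big(A^+_\Pi<2s^2A_\Pi\big)\le C\mathcal I/\ln K . \tag{13}$$

*The same bounds hold for the transcript of the first $j$ messages.*

**Proof.** For fixed $(x,y)$ we have $\sum_\pi\bar A_\pi B_\pi(y)=1$, where the sum is over leaves. Hence, under any law of the data,

$$\mathbb P(A_\Pi<v\bar A_\Pi)\le v,\qquad \mathbb P(B_\Pi<v\bar B_\Pi)\le v,\qquad v>0, \tag{14}$$

the second bound following by symmetry.

Let $\mu$ be the uniform law on $[0,1]\times\mathcal Y$. Under $\mu$, the transcript has law $\bar A_\pi\bar B_\pi$. The data processing inequality gives

$$\mathbb E_{P_0}\ln\frac{A_\Pi B_\Pi}{\bar A_\Pi\bar B_\Pi}\le I(x,y;\Pi)+\mathrm{KL}(P_0\|\mu)\le I_A+I_B+I(x;y)+\mathrm{KL}(P_0\|\mu).$$

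Here $I(x;y)\le\mathrm{KL}(P_0\|\mu)\le C$. By (14), the negative parts of $\ln(A_\Pi/\bar A_\Pi)$ and $\ln(B_\Pi/\bar B_\Pi)$ each have mean at most one. Markov's inequality now gives (11).

For a measurable $E\subset\mathcal Y$, call $y\in E$ *exceptional* if $|E\cap V(y)|<s^{N+1}$. In a given cell, let $\theta$ be the infimum of the first coordinates of the exceptional points. The part of $E$ in this cell with first coordinate above $\theta+s^2$ has volume at most $s^{N+1}$. So does the slab between $\theta$ and $\theta+s^2$. Thus the exceptional points have total volume at most $2s|\mathcal Y|$.

Apply this to $E_\pi=\{B_\pi\ge\bar B_\pi/K\}$. If $(x,y,\pi)$ is flat and $y\in E_\pi$ is not exceptional, then

$$B_\pi^+(y)\ge s\bar B_\pi/K\ge sK^{-2}B_\pi(y)\ge2s^2B_\pi(y).$$

By (14), $y\notin E_\Pi$ has probability at most $1/K$. By (F1), the $\nu$-probability of being flat, in $\Omega_K$ and exceptional is at most

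$$K^2\sum_\pi\bar A_\pi\bar B_\pi\cdot CK^Ns\le C/K .$$

The same argument in one dimension shows that being flat with $A^+_\Pi<2s^2A_\Pi$ has probability at most $C/K$, under both $\nu$ and $P_0$. Together with (F1) and (11), this proves (12) and (13).

Finally, truncating a protocol does not increase $I_A$ or $I_B$. ∎

The next two lemmas show that regularity is likely under an edge law, provided that there are few messages or there is little feedback.

**Lemma A.4.** *Suppose that the protocol has at most $L$ messages, the first from the input party. Let $K_{j+1}=2^{K_j^{D+1}}$, and suppose that $K_1,\dots,K_L$ are admissible. Then*

$$\nu(\text{not }K_L\text{-regular})\le C\mathcal I/\ln K_1,$$

*where $C$ does not depend on $L$.*

**Proof.** Let $\Pi_j$ be the transcript of the first $j$ messages. Let $\epsilon_j$ be the $\nu$-probability that $(x,y,\Pi_j)$ is not $K_j$-flat.

After the first message $B_{\Pi_1}=1$, and $(x,\Pi_1)$ has the same law under $\nu$ and $P_0$. So (11) gives $\epsilon_1\le C\mathcal I/\ln K_1$.

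Suppose that message $j+1$ comes from the output party; the other case is symmetric. This message leaves $A$ unchanged. The conditional probability that it results in $B>K_{j+1}\bar B$ depends only on $(y,\Pi_j)$. Write it as $G(y,\Pi_j)^2$, and apply Lemma A.2 to $G$. With (11) and (12), we obtain

$$\epsilon_{j+1}\le\epsilon_j+CK_j^{-\gamma}+K_j^D\,\frac{C\mathcal I}{\ln K_{j+1}}\le\epsilon_j+C\mathcal IK_j^{-\gamma}.$$

Since $\sum_jK_j^{-\gamma}\le CK_1^{-\gamma}$, we get $\epsilon_L\le C\mathcal I/\ln K_1$. A last application of (12) finishes the proof. ∎

**Lemma A.5.** *For any number of messages and any admissible $K$,*

$$\nu(\text{not }K\text{-regular})\le C\mathcal I/\ln K+CK^D\sqrt{I_B}.$$

**Proof.** Put $\tilde B_\pi(x)=\int B_\pi(y')\,P_0(dy'\mid x)$. Let $\tilde\nu$ be the law under which $(x,y)\sim\nu$ and node $\pi$ is reached with probability $A_\pi(x)\tilde B_\pi(x)$. In other words, the output party acts on a fresh sample $y'\sim P_0(\cdot\mid x)$. Under $\tilde\nu$, the pair $(x,\Pi)$ has the same law as under $P_0$.

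Define

$$Z_\pi=B_\pi(y)/\tilde B_\pi(x),\qquad Z^+_\pi=B^+_\pi(y)/\tilde B_\pi(x).$$

Then $Z_\pi$ is the likelihood ratio of $\nu$ to $\tilde\nu$ at node $\pi$. Raise an *alarm*, and stop, at the first node (possibly a leaf) at which one of the following holds:

1. $(x,y)\notin\Omega_K$, or $Z_\pi^+<s/2$;
2. $A_\pi^+<s^2A_\pi$;
3. $Z_\pi\notin[1/2,2]$.

At a node without an alarm, $B_\pi^+\ge sB_\pi/4\ge s^2B_\pi$, so the node is $K$-regular. It suffices to bound the $\nu$-probability of an alarm.

*Condition 1 under $\tilde\nu$.* At the root, $Z^+=|V(y)|/s^N$. This is at least $s$ outside a set of volume $2s|\mathcal Y|$. By (F1), both this inequality and $\Omega_K$ hold except with probability $CK^{-\gamma}$.

On $\Omega_K$, $Z^+_\pi$ is the posterior mean of

$$s^{-N}\mathbf 1_{V(y)}(y')/p_0(y'\mid x),$$

which is at most $Cs^{-4N}$ by (F2). It is therefore a martingale. By Pinsker's inequality, its mean absolute change from root to leaf is at most $Cs^{-4N}\sqrt{I_B}$. Doob's inequality shows that condition 1 occurs with probability at most $CK^{-\gamma}+Cs^{-4N-1}\sqrt{I_B}$.

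*Condition 2 under $\tilde\nu$.* This condition involves only $(x,\Pi)$, so its probability can be computed under $P_0$. The ratio $A_\pi^+/A_\pi$ is a nonnegative supermartingale. Once it is below $s^2$, it ends below $2s^2$ with conditional probability at least $1/2$. By (13), condition 2 occurs with probability at most $C\mathcal I/\ln K$.

*Comparison of $\nu$ and $\tilde\nu$.* At a node of the output party, let

$$H_\pi^2=\sum_{v\in\{0,1\}}\Big(\sqrt{B_{\pi v}(y)/B_\pi(y)}-\sqrt{\tilde B_{\pi v}(x)/\tilde B_\pi(x)}\Big)^2,$$

with undefined ratios set to $1/2$. Put $H_\pi=0$ at all other nodes. Each summand has the form $(F(x)+G(y))^2$, so Lemma A.2 applies. Squared Hellinger distance is at most relative entropy, and the chain rule for $I_B$ gives

$$\mathbb E_\nu\sum_{\pi\text{ before stopping}}H_\pi^2\ \le\ K^D\,\mathbb E_{P_0}\sum_{\pi\text{ visited}}H_\pi^2\ \le\ K^DI_B .$$

Under $\nu$, the next value of $Z^{-1/2}$ has conditional mean $Z_\pi^{-1/2}(1-H_\pi^2/2)$. Before stopping, $Z_\pi^{-1/2}\le\sqrt2$. The Hellinger affinity of the two stopped laws is the $\nu$-mean of the stopped value of $Z^{-1/2}$, and so it is at least $1-K^DI_B$. Their total variation distance $\Delta$ is thus at most $(2K^DI_B)^{1/2}$.

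Since $Z$ is the likelihood ratio, its stopped value lies outside $[1/2,2]$ with $\nu$-probability at most $3\Delta$. The probability of stopping through condition 1 or 2 differs between the two laws by at most $\Delta$. Adding the bounds proves the lemma. ∎

**Lemma A.6.** *Let $0<\lambda\le1/2$ and $\kappa=\frac12\min\{\alpha,2-\alpha\}$. We always have $\mathcal J_\lambda\le C\delta_0^\alpha/\lambda$. If $K$ is admissible and $\nu(\text{not }K\text{-regular})\le\epsilon$ for every edge law, then*

$$\mathcal J_\lambda\le\frac{C\delta_0^\alpha}{\lambda}\big(\epsilon+K^D\delta_0^{\kappa}\big).$$

**Proof.** Let $d$ be the distance from $z_1$ to $\{0,1\}$. Put $f_0=f(z_1)$ and $f_1=f(z_1-h(x))$. For $d>2\delta_0$, both vanish if $z_1\notin[0,1]$, and otherwise Assumption 5 gives

$$|f_1-f_0|\le C\delta_0d^{\alpha-2},\qquad \frac{(f_1-f_0)^2}{f_0+f_1}\le C\delta_0^2d^{\alpha-3}.$$

For $d\le2\delta_0$, both left-hand sides are at most $f_0+f_1$. In the term $f_1$ we substitute $z_1=\zeta+h(x)$, where $\zeta$ is within $3\delta_0$ of an endpoint. Each fixed $\zeta$ then gives an edge law.

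Write $\chi=(p_1-p_0)^2/(p_0+p_1)$. Integrating these bounds shows the following.

- On $\{d>\eta\}$, the integral of $\chi$ is at most $C\delta_0^2\eta^{\alpha-2}\le C\delta_0^{\alpha+\kappa}$.
- On $\{d\le\eta\}$, the measure with density $\chi$ is dominated by a mixture of edge laws of total weight $C\delta_0^\alpha$.
- On $\{d\le\eta\}$, the measure with density $|p_1-p_0|$ is dominated by a mixture of edge laws of total weight $C\delta_0^\gamma\ln(1/\delta_0)$.

Since $P_\lambda\ge\lambda(P_0+P_1)$, the first claim follows from the Cauchy–Schwarz inequality.

For the second claim, take $\Phi$ as in (8) with $\mathbb E_{P_\lambda}\Phi^2=1$. Then $\mathbb E_{P_0}\Phi^2\le2$. By Cauchy–Schwarz, the contribution to $|\mathbb E_{P_1}\Phi-\mathbb E_{P_0}\Phi|$ from $\{d>\eta\}$ and from the irregular part of $\{d\le\eta\}$ is at most

$$\big(C\delta_0^\alpha(\delta_0^\kappa+\epsilon)/\lambda\big)^{1/2}.$$

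By Lemma A.2, the regular part of $\{d\le\eta\}$ contributes at most $C\delta_0^\gamma\ln(1/\delta_0)K^{D/2}$. The claim follows because $2\gamma-\alpha=2\kappa$. ∎

### F. Proof of Theorem III.3

Let $\delta=c_*(\Lambda/T)^{1/\alpha}$, where $c_*\le1$ is chosen at the end. We pass from $b$ to $b+\delta e$ in $N$ stages. Stage $l$ changes the parameter used in the $l$th equation of (6), in every block.

In each stage, the two laws $P_{i,0}$ and $P_{i,1}$ of block $i$ have the form in Appendix E, after relabelling and affine normalization. The same is true with their roles exchanged. Because the inputs are bounded and $b$ has no zero entry, all constants are uniform. We can take $\delta_0=C\delta$, which is at most $T^{-1/2}$ for large $T$.

Join the two laws by the path $\prod_iP_{i,\lambda}$, and first let $\lambda\le1/2$. Conditional mutual information is a minimum of averages of nonnegative divergences:

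$$I(x;\Pi\mid y)=\min_q\ \mathbb E\,\mathrm{KL}\big(\mathbb P(\cdot\mid x,y)\,\|\,q(\cdot\mid y)\big).$$

Since $P_{i,0}\le2P_{i,\lambda}$, the quantities $I_A$ and $I_B$ of each single-block protocol are at most twice their values under $P_{i,\lambda}$. Let $\langle\cdot\rangle$ denote the average over $i$ and $W_i$. From (9) and $k\le T$,

$$\langle\mathcal I\rangle\le C,\qquad \langle\sqrt{I_B}\rangle\le C\sqrt{k/T}. \tag{15}$$

We claim that the bounds $\mathcal J_{i,\lambda}$ can be chosen so that

$$\langle\mathcal J_{i,\lambda}\rangle\le\frac{C\delta^\alpha}{\lambda\Lambda}. \tag{16}$$

If $\Lambda$ is below any fixed constant, this is the first part of Lemma A.6. So let $\Lambda$ be large, and put

$$\theta=\frac{\kappa}{4(D+1)},\qquad K_1=\lfloor2^{\theta\Lambda}\rfloor .$$

Every integer $K\in[K_0,T^\theta]$ is admissible and satisfies $K^D\delta_0^\kappa\le T^{-\kappa/4}\le C/\Lambda$. The integer $K_1$ lies in this range. By (3) there are two cases.

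*Case 1: $\Lambda=\log(T/(k+1))$.* Lemma A.5 with $K=K_1$ gives a bound $\epsilon$ on the probability of irregularity. By (15),

$$\langle\epsilon\rangle\le C/\Lambda+C\,2^{(\theta D-1/2)\Lambda}\le C/\Lambda .$$

Lemma A.6 gives (16).

*Case 2: $\Lambda=\log^{(L)}T$, where $L=2r+1$.* Let $\Lambda_1=\Lambda$ and $\Lambda_{j+1}=2^{\Lambda_j}$, so that $\Lambda_L=\log T$. The sequence in Lemma A.4 satisfies $\log K_j\le\theta\Lambda_j$. Indeed, by induction and because $\Lambda$ is large,

$$\log K_{j+1}=K_j^{D+1}\le\Lambda_{j+1}^{\theta(D+1)}\le\Lambda_{j+1}^{1/2}\le\theta\Lambda_{j+1}.$$

Thus $K_L\le T^\theta$, and every $K_j$ is admissible. Lemma A.4 and (15) give $\langle\epsilon\rangle\le C/\Lambda$. Lemma A.6 with $K=K_L$ again gives (16).

For $\lambda\ge1/2$, exchange the roles of the two laws. By Lemma A.1, the Fisher information in $(\Pi,Y)$ along the path satisfies

$$\mathcal F(\lambda)\le\frac{CT\delta^\alpha}{\Lambda\min\{\lambda,1-\lambda\}}=\frac{Cc_*^\alpha}{\min\{\lambda,1-\lambda\}} .$$

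The law of $(\Pi,Y)$ is a polynomial in $\lambda$. By Cauchy–Schwarz, its derivative has total variation norm at most $\sqrt{\mathcal F(\lambda)}$. The total variation distance between the endpoints of a stage is therefore at most

$$\tfrac12\int_0^1\sqrt{\mathcal F(\lambda)}\,d\lambda\le Cc_*^{\alpha/2}.$$

Sum over the $N$ stages, and choose $c_*$ so that the total is at most $1/2$. Given the revealed variables, the estimate is a function of $(\Pi,Y)$. Appendix A now gives (2). ∎
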